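# Distributed Online Learning Beyond Path Length for Strongly Monotone Aggregative Games Over Time-Varying Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Strongly monotone online aggregative games with time-varying coupled constraints and bounded multipliers are considered over time-varying unbalanced digraphs. Existing bounds grow with the path length of the equilibria, and become vacuous when the equilibrium keeps oscillating. We design a randomized distributed algorithm that sends one fixed-size message per round and removes this restriction. Up to logarithms, the regret of a player is at most $p$ plus the accumulated $s$th differences, at lag $p$, of its own equilibrium decisions. This holds for all $p$ and $s$ at once, and the constraint violation is bounded by the sum of these bounds. For quasi-periodic equilibria with $q$ unknown frequencies and smoothness $\beta$, regret and violation are bounded if $\beta>q$, and are $\tilde{\mathcal O}(T^{1-\beta/q})$ otherwise. These regret bounds are optimal up to logarithms. A computationally inefficient extension makes both quantities sublinear for every equilibrium sequence of zero entropy. The players must know the problem constants, share a random seed and store past functions.**

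## I. INTRODUCTION

In an aggregative game (AG), the cost of each player depends on its own decision and on an average over the population. Electricity markets and congested networks are typical examples. When the players share constraints, the usual solution concept is the variational generalized Nash equilibrium (GNE). In an online AG, the costs and constraints change in every round and are disclosed only after play.

Distributed algorithms for online games are usually analyzed through the path length $V_T$ of the GNE sequence. Lu, Li and Wang [1] treated fixed constraints. For time-varying constraints on undirected graphs, Meng et al. [2] reported regret $\mathcal O(T^{7/8}+T^{5/6}\sqrt{V_T})$. The closest work is that of Zuo and Deng [3], whose model we adopt. On time-varying unbalanced digraphs, they state the bound $\mathcal O(T^{1/2+a}\sqrt{V_T}+T^{1-a/2})$, $a\in(0,1/2)$, for both regret and violation.

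However, no bound that grows with $V_T$ in this way can cover persistent motion. Daily or seasonal demand gives $V_T=\Theta(T)$, and so does the electricity market simulated in [3]. In centralized learning, this difficulty has been addressed through dynamical models [4], sparse representations [5] and higher-order differences [6], [7]. Hadiji, Sachs and Guzmán [8] bound the squared tracking error for variational inequalities with exactly periodic solutions. Their learner is centralized, has a fixed feasible set and knows a bound on the period. To our knowledge, no sublinear bound is available for the model of [3] when $V_T$ is linear.

Our contributions, under Assumptions 1–4 below, are as follows.

- We replace $V_T$ by a path length of arbitrary lag and order, which the algorithm need not know (Theorem 1). The regret of a player depends only on its own part of the GNE. The simplest case gives $\mathcal O(1+V_T\log^5(2+T/V_T))$.
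- We obtain bounded regret and violation for sufficiently smooth quasi-periodic equilibria (Theorem 2), including the market of [3]. With a larger set of predictors, both are sublinear for all sequences of zero entropy (Theorem 3).
- We show that the regret rates are optimal up to logarithms, and that zero entropy is necessary for shift-invariant classes over a finite alphabet (Theorem 4).

The messages are no longer than those of [3]. In exchange, the players need the problem constants and a shared seed, they re-evaluate stored functions, and their memory and computation grow with time.

Section II formulates the problem. Section III gives the algorithm and the bounds. Section IV treats the market example, and Section V concludes.

## II. PRELIMINARIES AND FORMULATION

### A. Preliminaries

*a) Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $[\cdot]_+$ is the componentwise positive part. We write $\log$ for $\log_2$, and $\tilde{\mathcal O}$ hides powers of $\log(2T)$. Constants $C$ and $c$ may change from line to line. They depend on the dimensions and on the constants in Assumptions 1–4, and on further parameters only where indicated.

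*b) Regularity of sequences:* Let $\Delta_px_t=x_t-x_{t-p}$. For a function $H$, let $\Delta_\theta H=H(\cdot)-H(\cdot-\theta)$.

A $\mathbb Z^q$-periodic map $H:\mathbb R^q\to\mathbb R^n$ is *$\beta$-smooth* with constant $C_H$ if, for $s=\lceil\beta\rceil$,
$$\sup\|\Delta_\theta^sH\|\le C_H\|\theta\|_\infty^\beta\qquad\text{for all }\theta\in\mathbb R^q.$$
This holds for Hölder functions of order $\beta>0$. The sequence $H(t\omega)$, $\omega\in\mathbb R^q$, is called quasi-periodic.

A sequence $(x_t)$ has *zero entropy* if the following holds for every $\epsilon>0$. There are a length $L$, a set of at most $2^{\epsilon L}$ words of length $L$, and a concatenation $(u_t)$ of these words such that
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|x_t-u_t\|\le\epsilon .$$
Bounded sequences of sublinear path length have zero entropy, as one sees by using constant words. So do $H(t\omega)$ and $H(t^2\omega)$ for continuous periodic $H$, since polynomially many words in $L$ suffice at any fixed precision.

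### B. Problem Formulation

There are $N$ players. In round $t$, player $i$ chooses $x_t^i\in\Omega_i\subset\mathbb R^n$. It then receives the functions $J_t^i:\mathbb R^n\times\mathbb R^d\to\mathbb R$ and $g_t^i:\mathbb R^n\to\mathbb R^m$, and sends one message over a digraph $\mathscr G_t$ with weight matrix $A_t$. Its problem is
$$\min_{x^i\in\Omega_i}\ f_t^i(x):=J_t^i(x^i,\sigma(x))\qquad\text{s.t.}\quad g_t(x):=\sum_{k=1}^Ng_t^k(x^k)\le0,$$
where $\sigma(x)=\frac1N\sum_k\psi_k(x^k)$. Put $\Omega=\prod_i\Omega_i$ and
$$\nabla J_t^i(y,\nu)=\nabla_1J_t^i(y,\nu)+\tfrac1N\nabla\psi_i(y)^T\nabla_2J_t^i(y,\nu).$$
The pseudo-gradient $F_t(x)$ stacks the vectors $\nabla J_t^i(x^i,\sigma(x))$.

*Assumption 1:* Each $\Omega_i$ is nonempty, convex and compact. After rescaling, $\Omega_i\subset[-1,1]^n$, so $\Omega$ has diameter at most $r=2\sqrt{Nn}$.

*Assumption 2:* (i) $J_t^i$, $g_t^i$ and $\psi_i$ are continuously differentiable, $f_t^i$ and the components of $g_t^i$ are convex in $x^i$, and $\psi_i$ is $l_\psi$-Lipschitz. On $\Omega$, the norms of $\psi_i$, $g_t^i$, $\nabla g_t^i$ and $F_t$ are at most $G$. (ii) $\nabla J_t^i(y,\cdot)$ is $l$-Lipschitz for each $y\in\Omega_i$. (iii) $F_t$ is $\mu$-strongly monotone on $\Omega$.

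*Assumption 3:* For each $t$ there are $x_t^*\in\Omega$ and $\lambda_t^*\in\Lambda:=[0,B_u]^m$ such that $g_t(x_t^*)\le0$, $\lambda_t^{*T}g_t(x_t^*)=0$ and
$$\langle F_t(x_t^*)+\nabla g_t(x_t^*)^T\lambda_t^*,\,x-x_t^*\rangle\ge0\qquad\forall x\in\Omega. \tag{1}$$

The point $x_t^*$ is the unique variational GNE. Assumption 3 follows from a uniform Slater condition, and a multiplier bound is also used in [3, Appendix B]. We assume no regularity of the functions or the multipliers in $t$.

*Assumption 4:* $A_t$ is column stochastic. The entry $[A_t]_{ik}$ is at least $\varpi>0$ if $i=k$ or $i$ hears $k$, and is zero otherwise. The union of any $B$ consecutive graphs is strongly connected.

The players know $N$ and the constants above, and share a random seed. The games and graphs may react to past decisions, but have no other access to the seed.

As in [3], the dynamic regret and constraint violation are
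$$Reg_i(T)=\sum_{t=1}^T\big(f_t^i(x_t^i,x_t^{-i*})-f_t^i(x_t^*)\big),\qquad Rg(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$
We also bound $Rg^+(T)=\sum_{t\le T}\|[g_t(x_t)]_+\|$, which allows no cancellation between rounds. Let $E_i(T)=\sum_{t\le T}\|x_t^i-x_t^{i*}\|$. Assumption 2(i) and $g_t(x_t^*)\le0$ give
$$|Reg_i(T)|\le G\,E_i(T),\qquad Rg(T)\le Rg^+(T)\le G\sum_{i=1}^NE_i(T). \tag{2}$$

*Definition 1:* The path length of player $i$ with lag $p$ and order $s$ is
$$V_T^i(p,s)=\sum_{t=sp+1}^T\|\Delta_p^sx_t^{i*}\|.$$

The quantity $V_T^i(1,1)$ is at most the usual path length $V_T=\sum_{t\le T}\|x_{t+1}^*-x_t^*\|$. For a sequence of period $p$, $V_T^i(p,1)=0$.

Divide time into *slots* of $NB$ consecutive rounds. The following lemma combines push-sum [9] with max-consensus.

*Lemma 1:* Suppose Assumption 4 holds, player $i$ holds a vector $z^i$ with $\|z^i\|\le G$, and $\delta\in(0,1/2)$. In $\mathcal O(\log(1/\delta))$ slots, not necessarily adjacent, all players can compute one and the same vector $\mathrm{Avg}(z^i)$ within distance $\delta$ of $\bar z=\frac1N\sum_iz^i$. Each message has $\dim z^i+1$ entries at most.

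*Proof:* Start from $(u^i,w^i)=(z^i,1)$. In each round of the allotted slots, update $(u^i,w^i)\leftarrow\sum_k[A_t]_{ik}(u^k,w^k)$. The sums $\sum_iu^i=N\bar z$ and $\sum_iw^i=N$ are preserved.

The set of players reached from a given player grows in every $B$ rounds until it contains everyone. Hence the product $P$ of the matrices in a slot has all entries at least $\kappa=\varpi^{NB}$. After a slot, the ratio $u^i/w^i$ is a convex combination of the old ratios, with coefficients
$$\frac{P_{ik}w^k}{\sum_{k'}P_{ik'}w^{k'}}\ge\frac{\kappa w^k}{N}.$$
It therefore equals $\kappa\bar z$ plus $1-\kappa$ times a convex combination of the old ratios. So the largest error in each coordinate contracts by $1-\kappa$ per slot. In a final slot, the players repeatedly take coordinatewise maxima of the ratios they hear, and then all agree. ∎

## III. MAIN RESULTS

### A. Distributed Online Learning Algorithm Design

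The network is used only to solve a sparse set of past games, at several accuracies. Each player then forecasts its own part of the current GNE from these solutions.

*a) Solving a stored game:* Algorithm 1 combines proximal best responses [10] with a cutting-plane search for the multiplier. Its output uses an accuracy certificate in the sense of [11]. The time index of the stored game is omitted.

---

**Algorithm 1** Distributed Solver With Tolerance $\delta$

**Initialization:** $P_1=\Lambda$ and $\alpha=\mu/(ll_\psi)^2$. Let $k_1,k_2$ be the least integers with $(1-1/e)^{k_1}<\delta^m$ and $(1+\alpha\mu)^{-k_2}\le\delta$.

**for** $k=1,\dots,k_1$ **do**

1. Let $\lambda_k$ be the centroid of $P_k$, and set $y^i$ to a fixed point of $\Omega_i$.
2. Repeat $k_2$ times: compute $\hat\sigma=\mathrm{Avg}(\psi_i(y^i))$, and replace $y^i$ by a minimizer over $z\in\Omega_i$ of
$$J^i\Big(z,\hat\sigma+\frac{\psi_i(z)-\psi_i(y^i)}N\Big)+\lambda_k^Tg^i(z)+\frac{\|z-y^i\|^2}{2\alpha}. \tag{3}$$
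3. Set $y_k^i=y^i$, $\hat g_k=N\,\mathrm{Avg}(g^i(y_k^i))$ and $P_{k+1}=\{\lambda\in P_k:\langle\hat g_k,\lambda-\lambda_k\rangle\ge0\}$.

**end for**

**Output:** $\sum_k\xi_ky_k^i$, where the probability vector $\xi$ minimizes $\max_{\lambda\in\Lambda}\sum_k\xi_k\langle\hat g_k,\lambda-\lambda_k\rangle$. All players break ties in the same way.

---

Any stationary point of (3) on $\Omega_i$ may be used in place of a minimizer. Messages have at most $\max\{d,m\}+1$ entries.

*Lemma 2:* Under Assumptions 1–4, there are constants $c,c_0>0$ such that, for every $j\ge1$, Algorithm 1 with $\delta=c2^{-4j}$ uses at most $c_0j^3$ slots and returns a point within $2^{-j}$ of the GNE of the stored game.

*Proof:* See Appendix A. ∎

*b) Sharing the network:* *Level* $j\ge1$ works at accuracy $2^{-j}$. It owns one residue class of slots modulo $2^{e_j}$, where $e_j=\lceil\log(2j^2)\rceil$. Since $\sum_j2^{-e_j}<1$, disjoint classes can be chosen greedily.

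Choose distinct primes $K_j\in(c_1j^5,2c_1j^5]$. By the prime number theorem, this is possible for large $c_1$. *Block* $b$ of level $j$ consists of the rounds $(b-1)K_j+1,\dots,bK_j$. For large $c_1$, every block contains at least $2c_0j^3$ whole slots owned by level $j$.

During block $b+1$, level $j$ solves two games from block $b$, in separate slots fixed in advance:

- the *anchor* game of round $bK_j$;
- the *test* game of a round $\tau_{j,b}$, drawn from the shared seed uniformly in block $b$ and independently of all other draws.

Anchors are used to make forecasts, and tests are used to evaluate them. The distinct primes ensure that no period can be hidden from all levels by aliasing.

*c) Forecasters:* Each player treats its $n$ coordinates separately. Fix one, and let $v_t\in[-1,1]$ be that coordinate of $x_t^{i*}$. Denote the computed anchor and test values by $\tilde v^j_{bK_j}$ and $\check v_{j,b}$. Both are accurate to $2^{-j}$ and are available from block $b+2$ on.

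A forecaster $\phi$ outputs a number $\phi_t$ before round $t$, and has a prior weight $\pi_\phi$. We use two families.

The family $\mathcal F_1$ has one member for each triple $(h,p,s)$ of positive integers, with $\pi_\phi=(hps)^{-2}/10$. Write $K=K_h$. If $K\mid p$ or $t\le(s+1)Kp$, then $\phi_t=0$. Otherwise, let $\nu\in\{1,\dots,K\}$ satisfy $K\mid t-\nu p$, put $a_k=\nu+kK$, and set
$$\phi_t=\sum_{k=1}^s\ell_k\,\tilde v^h_{t-a_kp},\qquad \ell_k=\prod_{k'\ne k}\frac{a_{k'}}{a_{k'}-a_k}. \tag{4}$$
This is polynomial extrapolation along the residue class of $t$ modulo $p$. The anchors in (4) are available because $a_kp>K$.

For the family $\mathcal F_2$, list as $\mathcal D_1,\mathcal D_2,\dots$ all nonempty finite sets of rational words of a common length. Each concatenation of $k\ge1$ words from $\mathcal D_a$, followed by zeros, is a forecaster with $\pi_\phi=(ak)^{-2}|\mathcal D_a|^{-k}/10$.

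The weights of the two families sum to less than one. Only Theorem 3 needs $\mathcal F_2$.

---

**Algorithm 2** Distributed Online Multiscale Forecasting

**for** $t=1,2,\dots$ **do**, for each player and each coordinate,

1. Put $j_t=\lceil2\log(t+1)\rceil$. For $j\le j_t$, let $b$ be the block of level $j$ containing $t$. Give $\phi$ the weight $\pi_\phi$, halved once for each $b'\in\{b-2,b-4,\dots\}$, $b'\ge1$, with $|\phi_{\tau_{j,b'}}-\check v_{j,b'}|>2\cdot2^{-j}$. Let $\hat v_t^j$ be the smallest weighted median of the forecasts $\phi_t$.
2. Put $\bar v_t^0=0$. For $j=1,\dots,j_t$, let $\bar v_t^j$ be the point closest to $\hat v_t^j$ within distance $9\cdot2^{-j}$ of $\bar v_t^{j-1}$.
3. Collect the coordinates $\bar v_t^{j_t}$ into a vector, and play its projection onto $\Omega_i$.
4. Receive $J_t^i$ and $g_t^i$. Continue Algorithm 1 for the level that owns the current slot.

**end for**

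---

Step 1 uses weighted majority [12], with sampled feedback as in [13] and interleaved copies for delay as in [14]. Combining scales as in Step 2 follows ideas from online regression [15], [16].

With $\mathcal F_1$ alone, Steps 1–2 take time polynomial in $t$. Indeed, all forecasters with $(s+1)K_hp\ge t$ have so far output zero and can be merged. We claim no efficient implementation with $\mathcal F_2$.

### B. Performance Analysis

Two lemmas precede the main theorem. For a coordinate $v$ and a horizon $T$, define
$$\Gamma_j(v)=\inf_\phi\Big(\#\{t\le T:|\phi_t-v_t|>2^{-j}\}+K_j\log\frac1{\pi_\phi}\Big).$$

*Lemma 3:* Under Assumptions 1–4, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C$ such that, almost surely, for all $i$ and $T$,
$$E_i(T)\le\Xi+C\sum_v\sum_{j\ge1}2^{-j}\min\{T,\Gamma_j(v)\}. \tag{5}$$
Here $v$ ranges over the coordinates of player $i$, and $\Xi$ does not depend on $T$.

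*Proof:* See Appendix B. ∎

Given $p$ and $s$, let $d_t=|\Delta_p^sv_t|$ for $sp<t\le T$, and $d_t=0$ otherwise. For an integer $R\ge1$, put
$$\zeta_t(R)=4^sR^{s-1}\sum_{k=0}^{R-1}d_{t-kp}.$$
This is nondecreasing in $R$, and
$$\sum_{t\le T}\zeta_t(R)\le4^sR^s\sum_td_t. \tag{6}$$

*Lemma 4:* Suppose Assumptions 1–4 hold. For each $s$ there are constants $c_s,C_s$ such that, for all $j,p\ge1$ and $R_{j,p}=\lceil c_s(j+\log p)^5\rceil$,
$$\Gamma_j(v)\le C_s\,jpR_{j,p}+\#\{t\le T:\zeta_t(R_{j,p})>2^{-j-1}\}. \tag{7}$$

*Proof:* See Appendix C. ∎

*Theorem 1:* Suppose Assumptions 1–4 hold. Under Algorithm 2, almost surely, for all $i,T,p,s$ and with $V=V_T^i(p,s)$,
$$E_i(T)\le\mathcal B_i:=\Xi+C_s\Big(p\log^5(2p)+V\log^{5s}\Big(2p+\frac TV\Big)\Big), \tag{8}$$
where the last term is zero if $V=0$. Consequently,
$$Reg_i(T)\le G\,\mathcal B_i,\qquad Rg(T)\le Rg^+(T)\le G\sum_{i=1}^N\mathcal B_i,$$
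and $(p,s)$ may be chosen separately for each player.

*Proof:* Fix a coordinate, so that $\sum_td_t\le V$. Let $j^*\ge1$ be an integer. In (5), the levels $j>j^*$ contribute at most $2^{-j^*}T$.

For $j\le j^*$ we use (7). Its first term contributes at most
$$C_s\sum_{j\ge1}2^{-j}jpR_{j,p}\le C_s\,p\log^5(2p).$$
For its second term, put $R=R_{j^*,p}$, so that $\zeta_t(R_{j,p})\le\zeta_t(R)$. For any $\zeta\ge0$, the sum of the numbers $2^{-j}$ smaller than $2\zeta$ is at most $4\zeta$. By (6), the second term contributes at most
$$4\sum_{t\le T}\zeta_t(R)\le C_s(j^*+\log p)^{5s}V.$$
If $V>0$, take $j^*=\lceil\log(2+T/V)\rceil$, so that $2^{-j^*}T\le V$. If $V=0$, let $j^*\to\infty$. Summing over the coordinates proves (8), and (2) gives the rest. ∎

*Remark 1:* For $p=s=1$, regret and violation are $\mathcal O(1+V_T\log^5(2+T/V_T))$. This is $\mathcal O(1+\sqrt{TV_T})$ for every $V_T$, and so is at least as good as the bounds stated in [2] and [3] in every regime. For a GNE of unknown period $p$, both quantities stay bounded as $T\to\infty$. If $x_t^*$ samples a $C^s$ curve at spacing $\eta$, the choice $p=1$ gives a long-run average regret of order $\eta^s$, up to logarithms of $1/\eta$.

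*Remark 2:* No result of [3] is used here, and its violation bound needs a correction. Take $N=1$, $\Omega=[-1,1]$, $f_t(x)=(x-4)^2/2$ and $g_t(x)=x$, so that $x_t^*=0$ and $V_T=0$. Run the Euclidean version of [3, Algorithm 1] from $x_0=1$. Its dual update gives $u_{t+1}\le(1-\gamma_t^2)u_t+\gamma_t$, so $\gamma_tu_t\le1$ by induction. The search direction $x_t-4+\gamma_tu_t$ is then negative. Hence $x_t\equiv1$ and $Rg(T)=T$.

An equilibrium driven by irrational frequencies need not have any exact period. It is handled by choosing a different lag at each level.

*Theorem 2:* Suppose Assumptions 1–4 hold. Let $H$ be $\beta$-smooth on $\mathbb R^q$, let $\omega\in\mathbb R^q$, and put $s=\lceil\beta\rceil$ and $U_T=\sum_{t\le T}\|x_t^{i*}-H(t\omega)\|$. Under Algorithm 2, almost surely, for all $T$,
$$E_i(T)\le\Xi+C\,U_T\log^{5s+1}(2T)+C\begin{cases}1,&\beta>q,\\ T^{1-\beta/q}\log^{7+5sq/\beta}(2T),&\beta\le q.\end{cases}$$
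The constant $C$ also depends on $q$, $\beta$ and $C_H$, but not on $\omega$. Regret and violation are bounded through (2).

*Proof:* Let $Q_j=\lceil(c_22^jj^{5s})^{1/\beta}\rceil$, with $c_2\ge1$ to be chosen. By Dirichlet's approximation theorem, there is an integer $1\le p_j\le Q_j^q$ such that $p_j\omega$ is within $1/Q_j$ of $\mathbb Z^q$ in the maximum norm. Hence $\|\Delta_{p_j}^sH(t\omega)\|\le C_HQ_j^{-\beta}$ for all $t$.

Put $R_j=R_{j,p_j}$. Then $R_j\le C(1+\log c_2)^5j^5$ with $C$ independent of $c_2$. We can therefore fix $c_2$ so large that
$$4^sR_j^sC_HQ_j^{-\beta}\le2^{-j-2}\qquad\text{for all }j.$$
It follows that $\zeta_t(R_j)\le2^{-j-2}+\zeta_t'$, where $\zeta_t'$ is formed in the same way from the corresponding coordinate of $x_t^{i*}-H(t\omega)$. By (6), $\sum_{t\le T}\zeta_t'\le8^sR_j^sU_T$. So $\zeta_t'>2^{-j-2}$ in at most $2^{j+2}8^sR_j^sU_T$ rounds, and (7) yields
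$$2^{-j}\Gamma_j(v)\le Cj^{6+5sq/\beta}\,2^{j(q/\beta-1)}+Cj^{5s}U_T.$$
Sum this over $j\le j^*=\lceil\min\{1,\beta/q\}\log(2T)\rceil$. The first terms form a convergent series if $\beta>q$. Otherwise their sum is at most $C(j^*)^{7+5sq/\beta}T^{1-\beta/q}$. The remaining levels contribute at most $2^{-j^*}T\le T^{1-\min\{1,\beta/q\}}$ to (5). ∎

The next result carries the link between compressibility and predictability [17] over to distributed games.

*Theorem 3:* Suppose Assumptions 1–4 hold and Algorithm 2 uses $\mathcal F_1\cup\mathcal F_2$. If $(x_t^{i*})$ has zero entropy, then $Reg_i(T)=o(T)$ almost surely. If this holds for every player, then also $Rg^+(T)=o(T)$ almost surely.

*Proof:* Fix a coordinate, a level $j$ and $\epsilon>0$. Take the words in the definition of zero entropy, and round their entries to rationals within $\epsilon$. They form some set $\mathcal D_a$.

Let $\phi\in\mathcal F_2$ consist of the first $\lceil T/L\rceil$ words of the rounded concatenation. Then
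$$\log(1/\pi_\phi)\le\epsilon T+o(T),\qquad\sum_{t\le T}|\phi_t-v_t|\le2\epsilon T+o(T).$$
Thus $\limsup_T\Gamma_j(v)/T\le(2^{j+1}+K_j)\epsilon$. Since $\epsilon$ is arbitrary, $\Gamma_j(v)/T\to0$ for each $j$. Divide (5) by $T$, and apply dominated convergence to the sum over $j$. This gives $E_i(T)=o(T)$, and (2) completes the proof. ∎

### C. Lower Bounds

Let $\mathcal X$ be a nonempty shift-invariant set of sequences over a finite alphabet $\mathcal A\subset[-1,1]$, and let $\mathcal X_L$ be its set of prefixes of length $L$. Its topological entropy is
$$\mathrm{ent}(\mathcal X)=\lim_{L\to\infty}\tfrac1L\log|\mathcal X_L|=\inf_L\tfrac1L\log|\mathcal X_L|.$$

*Theorem 4:* Fix $T$ and any algorithm, possibly centralized and randomized. In each case below there is a game sequence with $n=1$ that satisfies Assumptions 1–3, with constants depending only on $N$, and has the stated properties.

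(i) Given $p$, $s$ and $V\ge0$: $V_T^1(p,s)\le V$ and $\mathbb E\,Reg_1(T)\ge2^{-s-2}\min\{T,p+V\}$.

(ii) Given $0<\beta\le q$: $x_t^{1*}=H(t\omega)$ for a $\beta$-smooth $H$ with $C_H=1$, and $\mathbb E\,Reg_1(T)\ge c_{q,\beta}T^{1-\beta/q}$.

(iii) Given $\mathcal X$ with $\mathrm{ent}(\mathcal X)>0$, and provided $T\ge2/\mathrm{ent}(\mathcal X)$: $(x_t^{1*})\in\mathcal X$ and $\mathbb E\,Reg_1(T)\ge c_{\mathcal X}T$.

*Proof:* See Appendix D. ∎

*Remark 3:* Parts (i) and (ii) match Theorems 1 and 2 up to logarithmic factors, which we do not remove. If $\mathrm{ent}(\mathcal X)=0$, the proof of Theorem 3 applies with the words $\mathcal X_L$, uniformly over $\mathcal X$. So, over games with $(x_t^{1*})\in\mathcal X$, the worst-case expected regret of player 1 can be made sublinear if and only if $\mathrm{ent}(\mathcal X)=0$.

## IV. EXAMPLE

We treat the six wind farms of [3, Section IV] analytically. Up to terms independent of the decisions, farm $i$ has cost
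$$c_{i,t}P_i^2+\Big(b_{i,t}-\iota_t+\tfrac16\sum_kP_k\Big)P_i,$$
and the coupled constraint is $\sum_iP_i\ge D_t$. The data are
$$\iota_t=80+0.5\sin\tfrac t{12},\qquad D_t=57.5+0.5\sin\tfrac t4,\qquad c_t=\big(2,\,4,\,3,\,1.5,\,3+0.5\cos\tfrac t3,\,2\big),$$
$$b_t=\big(35+3\sin\tfrac t3,\ 20+1.5\sin\tfrac t4,\ 52+2\sin\tfrac t7,\ 38+3.5\sin\tfrac t8,\ 15+2.5\sin\tfrac t{10},\ 47+4\sin\tfrac t{11}\big).$$
The lower output limits are $(2,3,3,6,5,4)$, and all upper limits are at least $35$. The Jacobian of the pseudo-gradient is $\mathrm{diag}(2c_{i,t}+\frac16)+\frac16\mathbf 1\mathbf 1^T$, so the game is strongly monotone.

Put $a_{i,t}=(2c_{i,t}+\frac16)^{-1}$, and define $\kappa_t$ by $\sum_ia_{i,t}(\kappa_t-b_{i,t})=D_t$. For all values of the sines and cosines, the left side is below $56$ at $\kappa_t=76$ and above $59$ at $\kappa_t=88$. Hence $76<\kappa_t<88$.

The outputs $P_{i,t}^*=a_{i,t}(\kappa_t-b_{i,t})$ then exceed their lower limits and are smaller than $17$. They satisfy (1) with multiplier $\kappa_t-\iota_t+D_t/6\in(5,19)$, so they form the GNE.

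Since $\sum_iP_{i,t}^*=D_t$, we have $V_T=\Theta(T)$, and path-length bounds give nothing. On the other hand, all the denominators $3,4,7,8,10,11,12$ divide $9240$. So the GNE equals $H(t\omega)$ for a smooth $1$-periodic $H$ and $\omega=1/(18480\pi)$. Theorem 2 applies with $q=1$, $\beta=2$ and $U_T=0$. On any network satisfying Assumption 4, it gives
$$\mathbb E\sup_T|Reg_i(T)|<\infty,\qquad\mathbb E\sup_TRg^+(T)<\infty.$$
The constants are large, and we make no claim about short horizons.

## V. CONCLUSIONS

For strongly monotone online AGs with bounded multipliers, linear path length does not prevent no-regret learning over time-varying unbalanced digraphs. One algorithm with fixed-size messages attains near-optimal regret for path lengths of every lag and order, and for quasi-periodic equilibria. An inefficient extension covers all equilibria of zero entropy. It remains open whether the logarithmic factors can be removed, and whether similar bounds hold without storing past functions.

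## APPENDIX

### A. Proof of Lemma 2

For $\lambda\in\Lambda$, the map $F_\lambda=F+\nabla g^T\lambda$ is continuous and $\mu$-strongly monotone. Let $x(\lambda)$ be the unique point of $\Omega$ with $\langle F_\lambda(x(\lambda)),x-x(\lambda)\rangle\ge0$ for all $x\in\Omega$.

*Inner loop.* Fix $\lambda=\lambda_k$ and $\bar x=x(\lambda)$. Let one step (3) take $y$ to $z$. The aggregate used by player $i$ at $z^i$ differs from $\sigma(z)$ by
$$\hat\sigma-\sigma(y)-\frac1N\sum_{i'\ne i}\big(\psi_{i'}(z^{i'})-\psi_{i'}(y^{i'})\big).$$
This has norm at most $\delta+l_\psi\|z-y\|/\sqrt N$. By Assumption 2(ii), the stationarity conditions give
$$\langle F_\lambda(z)+\varepsilon+(z-y)/\alpha,\ \bar x-z\rangle\ge0,\qquad\|\varepsilon\|\le\sqrt Nl\delta+ll_\psi\|z-y\|.$$
Adding $\langle F_\lambda(\bar x),z-\bar x\rangle\ge0$ and using strong monotonicity,
$$\mu\|z-\bar x\|^2\le\|\varepsilon\|\,\|z-\bar x\|+\frac1{2\alpha}\big(\|y-\bar x\|^2-\|z-\bar x\|^2-\|z-y\|^2\big).$$
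By Young's inequality and the choice of $\alpha$,
$$\|\varepsilon\|\,\|z-\bar x\|\le\sqrt Nlr\delta+\frac{\|z-y\|^2}{2\alpha}+\frac\mu2\|z-\bar x\|^2.$$
Therefore $(1+\alpha\mu)\|z-\bar x\|^2\le\|y-\bar x\|^2+2\alpha\sqrt Nlr\delta$. After $k_2$ steps,
$$\|y_k-x(\lambda_k)\|\le C\sqrt\delta,\qquad\|\hat g_k-g(x(\lambda_k))\|\le C\sqrt\delta. \tag{9}$$

*A dual inequality.* The definition of $\bar x$, convexity of $g$ and $g(x^*)\le0$ give
$$\langle F(\bar x),\bar x-x^*\rangle\le\lambda^T(g(x^*)-g(\bar x))\le-\lambda^Tg(\bar x).$$
In the same way, (1) and complementarity give $\langle F(x^*),x^*-\bar x\rangle\le\lambda^{*T}g(\bar x)$. Adding the two,
$$\mu\|x(\lambda)-x^*\|^2\le\langle g(x(\lambda)),\lambda^*-\lambda\rangle. \tag{10}$$

*Outer loop.* We claim that
$$\min_k\langle\hat g_k,\lambda-\lambda_k\rangle\le C\delta\qquad\text{for every }\lambda\in\Lambda. \tag{11}$$
This is clear if some $\hat g_k$ is zero. Otherwise we use Grünbaum's theorem [18]: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. It gives $\mathrm{vol}(P_{k_1+1})<\delta^m\mathrm{vol}(\Lambda)$.

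Hence some point $\lambda'$ of $(1-\delta)\lambda+\delta\Lambda\subset\Lambda$ was removed, that is, $\langle\hat g_k,\lambda'-\lambda_k\rangle<0$ for some $k$. Since $\|\lambda-\lambda'\|\le\delta\sqrt mB_u$ and $\hat g_k$ is bounded, (11) follows.

By (11) and the minimax theorem, the output weights satisfy $\sum_k\xi_k\langle\hat g_k,\lambda^*-\lambda_k\rangle\le C\delta$. With (9) and (10), this yields
$$\sum_k\xi_k\|x(\lambda_k)-x^*\|^2\le C\sqrt\delta.$$
Jensen's inequality and (9) give $\|\sum_k\xi_ky_k-x^*\|\le C\delta^{1/4}$, which is at most $2^{-j}$ for small $c$. Finally, there are $k_1(k_2+1)=\mathcal O(j^2)$ averaging calls, and each uses $\mathcal O(j)$ slots by Lemma 1. ∎

### B. Proof of Lemma 3

Fix a player and a coordinate. Define $\hat v_t^j$ by Step 1 for all $j\ge1$. Say that level $j$ *fails* in round $t$ if $|\hat v_t^j-v_t|>3\cdot2^{-j}$, and let $S_j$ be its number of failures up to time $T$.

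*Combining the levels.* Put $\hat v_t^0=0$, which is within $3$ of $v_t$. Suppose levels $1,\dots,j$ do not fail, where $0\le j\le j_t$. Then $|\hat v_t^k-\hat v_t^{k-1}|\le9\cdot2^{-k}$ for $1\le k\le j$, so $\bar v_t^j=\hat v_t^j$. The later levels move this value by at most $9\cdot2^{-j}$ in total. Thus $|\bar v_t^{j_t}-v_t|\le12\cdot2^{-j}$.

Apply this with the largest such $j$. Since $\sum_t2^{-j_t}\le1$, we obtain
$$\sum_{t\le T}|\bar v_t^{j_t}-v_t|\le12+24\sum_{j\ge1}2^{-j}S_j. \tag{12}$$

*Errors in test rounds.* Fix $j$ and write $K=K_j$. Consider only blocks $b$ of one parity. Sums over $b$ below run over any initial segment of these blocks.

Let $M_b$ be the number of failures in block $b$, and let $M_b^\phi$ be the number of its rounds with $|\phi_t-v_t|>2^{-j}$. Let $I_b$ and $I_b^\phi$ be the indicators that $\tau_{j,b}$ is a round of the first and second kind, respectively.

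If $I_b=1$, then at least half of the weight lies on forecasts farther than $3\cdot2^{-j}$ from $v_{\tau_{j,b}}$. These are farther than $2\cdot2^{-j}$ from $\check v_{j,b}$, so the total weight is multiplied by at most $3/4$. The weight of a given $\phi$ is halved only if $I_b^\phi=1$. Therefore $\pi_\phi2^{-\sum_bI_b^\phi}\le(3/4)^{\sum_bI_b}$, and
$$\sum_bI_b\le3\Big(\sum_bI_b^\phi+\log\frac1{\pi_\phi}\Big). \tag{13}$$

*From test rounds to all rounds.* Let $\mathcal S_b$ be the σ-field generated by the environment's own randomness, the test rounds of all other levels, and $\tau_{j,b'}$ for all $b'<b$. The draw $\tau_{j,b}$ affects no anchor and no other level's test computation. It also affects no decision before block $b+2$.

By induction on the rounds, all games, graphs, forecasts and medians through block $b$ are $\mathcal S_b$-measurable. Given $\mathcal S_b$, the variables $I_b$ and $I_b^\phi$ are thus Bernoulli with means $M_b/K$ and $M_b^\phi/K$.

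A Bernoulli variable $I$ of mean $\rho$ satisfies $\mathbb Ee^{-I}\le e^{-\rho/2}$ and $\mathbb Ee^I\le e^{2\rho}$. Hence
$$\exp\sum_b\Big(\frac{M_b}{2K}-I_b\Big)\qquad\text{and}\qquad\sum_\phi\pi_\phi\exp\sum_b\Big(I_b^\phi-\frac{2M_b^\phi}K\Big)$$
are nonnegative supermartingales with initial values at most one.

Let $e^Z$ be the supremum of both processes over all time, so that $Z\ge0$. Ville's maximal inequality gives $\mathbb P(Z>z)\le2e^{-z}$, and therefore $\mathbb EZ\le2$. For all $\phi$ and all initial segments,
$$\sum_bM_b\le2K\Big(\sum_bI_b+Z\Big),\qquad\sum_bI_b^\phi\le\frac2K\sum_bM_b^\phi+\log\frac1{\pi_\phi}+Z.$$
Combining these with (13),
$$\sum_bM_b\le12\sum_bM_b^\phi+12K\log\frac1{\pi_\phi}+8KZ.$$

Add the two parities, with variables $Z_j^0$ and $Z_j^1$, and allow $K_j$ failures for the last incomplete block. Since also $S_j\le T$,
$$S_j\le24\min\{T,\Gamma_j(v)\}+K_j(1+8Z_j^0+8Z_j^1).$$
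Insert this in (12) and sum over the coordinates. Projection onto $\Omega_i$ does not increase the distance to $x_t^{i*}$. Thus (5) holds, with $\Xi$ equal to the sum over all players and coordinates of
$$12+24\sum_{j\ge1}2^{-j}K_j(1+8Z_j^0+8Z_j^1).$$
Its mean is at most $C$ because $K_j\le2c_1j^5$. ∎

### C. Proof of Lemma 4

The integer $p$ has at most $\log p$ distinct prime factors. So there is an integer $h$ with
$$j+2s+1\le h\le j+2s+1+\log p,\qquad K_h\nmid p.$$
Let $\phi\in\mathcal F_1$ be the forecaster $(h,p,s)$. Choose $c_s$ so large that $R:=R_{j,p}\ge(s+1)K_h$ for all $j$ and $p$. We also have
$$K_j\log(1/\pi_\phi)\le C_sj^5(j+\log p)\le C_s\,jpR.$$

Since $a_k\le(k+1)K_h$ and $|a_{k'}-a_k|=|k'-k|K_h$, the coefficients in (4) satisfy
$$\sum_{k=1}^s|\ell_k|\le\sum_{k=1}^s\frac{(s+1)!}{(k+1)(k-1)!(s-k)!}\le s(s+1)2^{s-2}\le4^s.$$
The anchor errors therefore change $\phi_t$ by at most $4^s2^{-h}\le2^{-j-1}$.

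Fix $t$ with $Rp<t\le T$. For $0\le a\le R$, Newton's difference formula gives
$$v_{t-ap}=\Pi(a)+(-1)^s\sum_{k=0}^{a-s}\binom{a-1-k}{s-1}\Delta_p^sv_{t-kp}.$$
Here $\Pi$ is a polynomial of degree less than $s$, with $\Pi(0)=v_t$. The remainder is at most $R^{s-1}\sum_{k=0}^{R-1}d_{t-kp}$ in absolute value.

The $\ell_k$ are Lagrange coefficients at zero, so $\sum_k\ell_k\Pi(a_k)=\Pi(0)$. It follows that
$$|\phi_t-v_t|\le2^{-j-1}+\zeta_t(R).$$
Counting the first $Rp$ rounds as errors proves (7). ∎

### D. Proof of Theorem 4

Take $\Omega_i=[-1,1]$, $\psi_i(x)=x$ and $g_t^i\equiv-1$. Players $i\ge2$ have cost $(x^i)^2/2$. For a sequence $v_t\in[-1,1]$ and $\eta>0$, player 1 has cost
$$f_t^1(x)=\sqrt{(x^1-v_t)^2+\eta^2}+\tfrac12(x^1-v_t)^2.$$
Assumptions 1–3 hold with constants independent of $\eta$ and $(v_t)$. Moreover, $x_t^{1*}=v_t$ and $Reg_1(T)\ge E_1(T)-\eta T$.

We bound $\mathbb E\,E_1(T)$ from below for a random sequence $(v_t)$, and take $\eta$ small enough to lose at most half of the bound. Some realization of the sequence then has the required regret. Note that the history before round $t$ depends on this sequence only through $v_1,\dots,v_{t-1}$. If $v_t=\pm a$ with a fresh uniform sign, the expected error in round $t$ is thus at least $a$.

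*(i)* First, draw $p$ independent signs and repeat them periodically. Then $V_T^1(p,s)=0$ and $\mathbb E\,E_1(T)\ge\min\{T,p\}$.

Second, draw all $v_t=\pm a$ independently, with $a=\min\{1,2^{-s}V/T\}$. Then $V_T^1(p,s)\le V$ and $\mathbb E\,E_1(T)\ge\min\{T,2^{-s}V\}$. The larger of the two bounds is at least $2^{-s-1}\min\{T,p+V\}$.

*(ii)* Let $Q=\max\{2,\lceil T^{1/q}\rceil\}$ and $\omega=(Q^{-1},\dots,Q^{-q})$. Any integer $0<k<Q^q$ can be written as $Q^{a-1}k'$ with $1\le a\le q$ and $Q\nmid k'$. Then $kQ^{-a}$ is at distance at least $1/Q$ from $\mathbb Z$. So the points $t\omega$, $1\le t\le T$, are $1/Q$-separated modulo $\mathbb Z^q$ in the maximum norm.

Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^q$ with $|\chi|\le\chi(0)=1$. Let $H$ be the periodization of
$$\theta\mapsto cQ^{-\beta}\sum_{t\le T}\pm\,\chi(Q(\theta-t\omega)),$$
with independent signs. The supports are disjoint, so for $s=\lceil\beta\rceil$,
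$$\sup|\Delta_\theta^sH|\le c\,C_{q,\beta}\min\{Q^{-\beta},\,Q^{s-\beta}\|\theta\|_\infty^s\}\le c\,C_{q,\beta}\|\theta\|_\infty^\beta.$$
For small $c$, we have $|H|\le1$ and may take $C_H=1$. The values $v_t=H(t\omega)$, $t\le T$, equal $\pm cQ^{-\beta}$ with independent signs. Hence $\mathbb E\,E_1(T)\ge cTQ^{-\beta}\ge c2^{-\beta}T^{1-\beta/q}$.

*(iii)* Write $\rho=\mathrm{ent}(\mathcal X)$, so that $|\mathcal X_T|\ge2^{\rho T}$. Fix the randomness of the algorithm, and round each decision of player 1 to a nearest letter. Call a round a mistake if this letter differs from $v_t$. Each mistake adds at least half the smallest gap of $\mathcal A$ to $E_1(T)$.

A word is determined by the positions of its mistakes and the letters at those positions. So, for $\kappa\in(0,1)$, at most $(e|\mathcal A|/\kappa)^{\kappa T}$ words cause $\kappa T$ or fewer mistakes. For small $\kappa$ depending on $\mathcal X$, this number is at most $2^{\rho T/2}\le|\mathcal X_T|/2$. A uniformly random word of $\mathcal X_T$ therefore causes at least $\kappa T/2$ mistakes in expectation. ∎
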